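\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\head}[1]{\medskip\noindent\textsc{#1:}\ }

\begin{document}
\title[Slowly Estimated Single-Indices]{Sharp First-Step Rates in
Semiparametric Models with Single-Index Nuisance Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A parameter identified through conditional expectations given a single-index
is usually estimated in two steps. Song (2013) states that a cube-root
consistent first step does not affect the limit distribution of the second
step. This paper shows that the statement needs a further condition: the target
must be stationary in the index coefficients at their true value. Under this
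condition, much slower first steps can be accommodated. Suppose that the first
step converges at the rate $n^{-\alpha}$, and that the covariate density and
the regression functions have $k$ derivatives in one continuous covariate.
Under stationarity and regularity conditions, a modified estimator behaves as
if the index were known whenever $\alpha>1/(4k)$. It does so uniformly over the
model if, in addition, $\alpha>1/6$. For $\alpha>1/(4k)$ and a scalar target, a
valid standard error also yields a uniformly valid confidence set with Lebesgue
measure of order $n^{-1/2}$. No rank condition or higher-order orthogonality is
used. Lower bounds with a maximum score first step show that no estimator can
lower either threshold.

\medskip\noindent\textsc{Key words.} Generated regressors; maximum score
estimation; Neyman orthogonality; critical values; minimax lower bounds.
\end{abstract}

\maketitle

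\section{Introduction}

Sample selection corrections and matching estimators often condition on
covariates only through a linear index. The index coefficients are rarely of
interest in themselves, so one would like to estimate them under weak
assumptions. Weak assumptions cost accuracy. Under a conditional median
restriction, the maximum score estimator of Manski (1975) typically converges
at the cube-root rate (Kim and Pollard (1990)). It is slower still when the
choice probability is flat near one half (Mukherjee, Banerjee and Ritov
(2019)). This paper asks how slow the first step can be before root-$n$
inference in the second step is lost.

Let $\beta(\theta)$ be the value that the target takes when the index
coefficients are set to $\theta$, and let $\theta_0$ be the true coefficients.
Call an estimator \emph{oracle equivalent} if it differs by $o_P(n^{-1/2})$
from the infeasible estimator that uses $\theta_0$. Theorem 1 of Song (2013)
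asserts that, under regularity conditions, the plug-in estimator has the limit
distribution of the infeasible one whenever
$\hat\theta=\theta_0+O_P(n^{-1/3})$.

That theorem is not correct as stated. We exhibit a family of models that
satisfy all of its hypotheses and for which no estimator is root-$n$ consistent
throughout the family. The missing condition is \emph{stationarity},
\begin{equation}\label{stat}
\nabla\beta(\theta_0)=0 .
\end{equation}
We show that in smooth models it is necessary and sufficient for oracle
equivalence of the plug-in estimator after every cube-root first step.

The main contribution is that the same condition permits far slower first
steps. Let $\hat\theta=\theta_0+O_P(n^{-\alpha})$. The plug-in estimator needs
$\alpha>1/4$ unless the second derivative of $\beta(\cdot)$ also vanishes. We
move $\hat\theta$ to a nearby point at which a fitted gradient of
$\beta(\cdot)$ is smallest, and plug in that point instead. Suppose that
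(\ref{stat}) and the regularity conditions of Section 3 hold, with a covariate
density and regression functions that have $k$ derivatives in one covariate.
The results are as follows.
\begin{enumerate}
\item The new estimator is oracle equivalent at each distribution if
$\alpha>1/(4k)$.
\item It is oracle equivalent uniformly over the model if
$\alpha>\max\{1/(4k),1/6\}$.
\item If $\alpha>1/(4k)$, the target is scalar, and a uniformly valid standard
error for the infeasible estimator is available, then there is a uniformly
valid confidence set of measure $O_P(n^{-1/2})$. At each distribution it is
asymptotically the infeasible interval.
\item No estimator can lower the thresholds in (1) and (2).
\end{enumerate}
Thus two derivatives reduce the required exponent to anything above $1/8$, and
every polynomial rate suffices in a smooth enough model. The gain does not come
from a better rate for $\theta_0$. The results cover models in which $\theta_0$
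cannot be estimated faster than $n^{-\alpha}$.

The paper belongs to the literature on generated regressors. Hahn and Ridder
(2013) derived the first-order effect of the first step, and our gradient
formula is a version of theirs. The role of a vanishing derivative goes back at
least to Randles (1982), and (\ref{stat}) is a form of Neyman orthogonality
(Chernozhukov et al.\ (2018)). General limit theory is given by Escanciano,
Jacho-Ch\'avez and Lewbel (2014), Mammen, Rothe and Schienle (2016), and
Escanciano and P\'erez-Izquierdo (2026). That theory linearizes in the first
step, and so works with first steps faster than $n^{-1/4}$.

The established way past $n^{-1/4}$ is higher-order orthogonality. If $q$
derivatives vanish, a first-step error of $o_P(n^{-1/(2q+2)})$ suffices
(Mackey, Syrgkanis and Zadik (2018)). Bonhomme, Jochmans, Newey and Weidner
(2026) and Chetverikov, S{\o}rensen and Tsyvinski (2026) construct such moments
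from smooth estimating equations that determine the nuisance parameter. A
median restriction supplies no such equations, and here only one derivative is
assumed to vanish. The closest idea known to the author is that of Lee and Liao
(2018), who use a known zero derivative as an additional moment condition in
GMM. Standard GMM theory for (\ref{stat}) would need a rank condition on the
second derivative. We replace it by an inequality of Bochnak and
{\L}ojasiewicz (1971) and by the quantitative Sard theorem of Yomdin (1983).

Section 2 describes the setting and the idea. Section 3 states the results, and
Section 4 concludes. All proofs are in the Appendix.

\section{The Scope, Examples, and the Main Idea}

\subsection{The Scope of the Paper}

The framework is that of Song (2013), with the scale of the index normalized.
We observe $n$ i.i.d.\ copies of $(X,D,S,W)$, possibly together with other
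variables used in the first step. Here $D\in\{0,1\}$, $W$ is a vector, $S$ is a
matrix, and $X=(X_1,X_2)\in\R\times\R^d$. The covariate $X_1$ is continuous,
while $X_2$ may have both discrete and continuous components. Let
$T_\theta=X_1+X_2^\top\theta$, let $F_\theta$ be its CDF, and put
$U_\theta=F_\theta(T_\theta)$. Define $P_1=P\{D=1\}$,
$p_\theta(u)=P\{D=1|U_\theta=u\}$, and
\[
\mu_\theta(u)=\E[W|U_\theta=u,D=1],\qquad
\nu_\theta(u)=\E[S|U_\theta=u,D=1].
\]
For known maps $\varphi$ and $H$ and a finite dimensional parameter $b_0$, let
\[
a(\theta)=\E[S\varphi(\mu_\theta(U_\theta))|D=1],\qquad
\beta(\theta)=H(a(\theta),b_0).
\]
The target is $\beta_0=\beta(\theta_0)$.

As in Song (2013), we use the symmetrized nearest neighbor estimator of Yang
(1981). With $K_h(u)=K(u/h)/h$ and
$\hat U_{\theta,i}=n^{-1}\sum_j1\{T_{\theta,j}\le T_{\theta,i}\}$, let
\[
\hat\mu_\theta(u)=
\frac{\sum_iD_iW_iK_h(\hat U_{\theta,i}-u)}{\sum_iD_iK_h(\hat U_{\theta,i}-u)},
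\qquad
\hat a(\theta)=
\frac{\sum_iD_iS_i\varphi(\hat\mu_\theta(\hat U_{\theta,i}))}{\sum_iD_i}.
\]
Given an estimator $\hat b$, put $\hat\beta(\theta)=H(\hat a(\theta),\hat b)$,
and set it to zero where it is undefined. The plug-in estimator is
$\hat\beta(\hat\theta)$, and the infeasible estimator is
$\tilde\beta=\hat\beta(\theta_0)$. We write $B(\theta;r)$ for the closed cube
with center $\theta$ and side $2r$.

\subsection{Examples}

The first two examples are taken from Song (2013). The third supplies the lower
bounds.

\subsubsection{Example 1: Sample Selection}
An outcome $Y$ with regressors $Z$ is observed when $D=1$. The vector
$\beta(\theta)$ is the coefficient in the regression of $Y-\E[Y|U_\theta,D=1]$
on $Z-\E[Z|U_\theta,D=1]$ in the selected population. Here $W=(Y,Z^\top)^\top$,
the nonzero entries of $S$ are those of $Z$, and $\varphi$ is the identity.

\subsubsection{Example 2: Single-Index Matching}
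For a binary treatment $Z$, let $\beta(\theta)=\E[Y-\E[Y|U_\theta,Z=0]\,|Z=1]$.
Here $D=1$, $S=Z$, $W=(Y(1-Z),Z)^\top$ and $\varphi(y,z)=y/(1-z)$.

\subsubsection{Example 3: A Convolution Design}
Let $X_2$ equal $0$ or $-1$ with equal probabilities. Let $X_1$ be independent
of $X_2$, with a density equal to $1/30$ on $[-10,10]$. Take $D=1$,
$\varphi(w)=w$, $H(a,b)=a$, and
\[
S=f_S(X_1)1\{X_2=-1\},\qquad W=120f_W(X_1)1\{X_2=0\},
\]
where $f_S$ and $f_W$ are $C^1$ functions supported in $[-5,5]$ and $[-1,1]$.
Let $|\theta|\le2$. The index has density $1/30$ on $[-8,8]$, and
\[
\E[S|T_\theta=v]=f_S(v+\theta)/2,\qquad \E[W|T_\theta=v]=60f_W(v).
\]
Hence
\begin{equation}\label{conv}
\beta(\theta)=a(\theta)=\int f_S(v+\theta)f_W(v)\,dv .
\end{equation}
We also observe $Z=1\{T_{\theta_0}\ge\epsilon\}$, where
$\operatorname{Med}(\epsilon|X)=0$, and estimate $\theta_0\in[0,1]$ by maximum
score.

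\subsection{A Heuristic Summary of the Main Idea}

Lemma A1 of Song (2013) asserts that
$a(\theta)-a(\theta_0)=O(\|\theta-\theta_0\|^2)$. Formula (\ref{conv}) shows
that smoothness alone cannot imply this. If $f_S(x)=x$ on $[-4,4]$ and $f_W$ is
a symmetric density, then $a(\theta)=\theta$.

The formula also suggests a correct smoothing property. A convolution of two
functions with $k$ derivatives has $2k$ derivatives. We show that this doubling
persists for general designs and nonlinear $\varphi$. On a cube of radius $r$
around $\theta_0$, the function $\beta(\cdot)$ is therefore within $O(r^{2k})$
of a fixed polynomial $Q$.

On a shrinking cube, the error $\hat\beta(\theta)-\beta(\theta)$ is constant in
$\theta$ up to $o_P(n^{-1/2})$. So we can learn $\nabla Q$ with error $e/r$,
where $e=O(r^{2k})+o_P(n^{-1/2})$. Since $\nabla Q(\theta_0)=0$, we can find a
point $\check\theta$ of the cube with $\|\nabla Q(\check\theta)\|=O(e/r)$. It
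may be no closer to $\theta_0$ than $\hat\theta$ is. However, near $\theta_0$,
every real polynomial satisfies
\begin{equation}\label{BL}
|Q(\theta)-Q(\theta_0)|\le2\|\theta-\theta_0\|\,\|\nabla Q(\theta)\| ,
\end{equation}
however degenerate the critical point may be. Hence
$\beta(\check\theta)-\beta_0=O(e)$.

The neighborhood in (\ref{BL}) depends on $Q$. A cubic can have two critical
points a distance $r$ apart whose values differ by $r^3$, and the first step
cannot tell which one is $\theta_0$. This produces the uniform threshold $1/6$.
A polynomial of given degree has only a bounded number of critical values, so a
confidence set can afford to keep all of them.

\section{Inference and Asymptotic Theory}

\subsection{General Asymptotic Theory}

Let $\cP$ be a class of distributions, each with its own $\theta_0$ and $b_0$.
It may consist of a single distribution. The constants $C_0$, $\varepsilon>0$
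and $\gamma\in(0,1]$ below are common to the class. The symbols $O_\cP$ and
$o_\cP$ denote orders in probability that hold uniformly over $\cP$.

\head{Assumption C1} The quantities $\|\theta_0\|$, $\|X_2\|$,
$\E[\|S\|^4+\|W\|^4|X]$, and the conditional density $f(x_1|x_2)$ of $X_1$ are
bounded by $C_0$.

\head{Assumption C2} (i) For $\theta\in B(\theta_0;\varepsilon)$, we have
$p_\theta\ge\varepsilon$, and each entry of $p_\theta,\mu_\theta,\nu_\theta$
has total variation and $\gamma$-H\"older constant at most $C_0$ on $[0,1]$.

\noindent(ii) The map $\varphi$ and its first two derivatives are continuous
and bounded by $C_0$ on the $\varepsilon$-neighborhood of
$\{\mu_\theta(u):\theta\in B(\theta_0;\varepsilon),u\in[0,1]\}$. The same holds
for $H$ on the $\varepsilon$-neighborhood of $(a(\theta_0),b_0)$.

\noindent(iii) $\hat b=b_0+O_\cP(n^{-1/2})$.

\head{Assumption C3} (i) $K$ is a symmetric probability density supported in
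$[-1,1]$. It is absolutely continuous on $\R$, and $K'$ has bounded variation.

\noindent(ii) $h\asymp n^{-\eta}$, where $1/(2+2\gamma)<\eta<1/2$.

\medskip
These conditions are not nested with those of Song (2013). They do not require
$\mu_\theta$ to be differentiable or the index density to be bounded below. On
the other hand, they restrict $p_\theta$ and $\nu_\theta$ directly, ask more of
$H$ and $\hat b$, and use a smaller bandwidth to remove the smoothing bias.

Write $\mu$ and $\nu$ for $\mu_{\theta_0}(U_{\theta_0})$ and
$\nu_{\theta_0}(U_{\theta_0})$, and let
\[
\lambda=\nu\varphi'(\mu),\qquad
\psi=\frac{D}{P_1}\{S\varphi(\mu)-a(\theta_0)+\lambda(W-\mu)\}.
\]
Let $H_a$ and $H_b$ be the partial derivatives of $H$ at $(a(\theta_0),b_0)$.

\head{Theorem 1} {\itshape Suppose that Assumptions C1--C3 hold. Then
\[
\tilde\beta-\beta_0=H_a\frac1n\sum_{i=1}^n\psi_i+H_b(\hat b-b_0)+o_\cP(n^{-1/2}),
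\]
and there is $\kappa>0$ such that, for every positive sequence $c_n\to0$,
\begin{equation}\label{exp}
\sup_{\theta\in B(\theta_0;c_n)}
\|\hat\beta(\theta)-\tilde\beta-\{\beta(\theta)-\beta_0\}\|
=O_\cP\big(n^{-1/2}(c_n+n^{-1})^\kappa\big).
\end{equation}
For given $P\in\cP$ and $\alpha>0$, the plug-in estimator is oracle equivalent
for every sequence $\hat\theta=\theta_0+O_P(n^{-\alpha})$ if and only if
$\beta(\theta)-\beta_0=o(\|\theta-\theta_0\|^{1/(2\alpha)})$ as
$\theta\to\theta_0$.}

\medskip
The next assumption is indexed by an integer $k\ge1$. For a random variable
$A$, let $g_A(x)=f(x_1|x_2)\E[A|X=x]$.

\head{Assumption G($k$)} (i) There is a positive function $\ell$ on $\R$ such
that $\int\ell\le C_0$, $\log\ell$ is $C_0$-Lipschitz, and
$g_D(x)\ge\varepsilon\ell(x_1)$. When $A$ is $D$ or an entry of $DS$ or $DW$,
the function $g_A$ is $k$ times continuously differentiable in $x_1$, with
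$|\partial_{x_1}^jg_A(x)|\le C_0\ell(x_1)$ for $0\le j\le k$.

\noindent(ii) Assumption C2(ii) holds for derivatives up to order $2k$.

\medskip
Part (i) requires $X_1$ to have full support, but it requires no smoothness in
$x_2$. For instance, C2(i) and G($k$)(i) both hold when $X_1$ is logistic and
independent of a bounded $X_2$, $P\{D=1|X\}$ is bounded away from zero, and the
regressions $\E[A|X]$ are bounded and have $k$ bounded continuous derivatives
with respect to the logistic CDF of $X_1$.

\head{Theorem 2} {\itshape Suppose that Assumptions C1, C2 and G($k$) hold, and
let $s=2k$. There are constants $C,c>0$, common to $\cP$, such that
\begin{equation}\label{taylor}
\|\beta(\theta)-Q(\theta)\|\le C\|\theta-\theta_0\|^s
\quad\text{on }B(\theta_0;c),
\end{equation}
where $Q$ is a polynomial in $\theta-\theta_0$ of degree less than $s$ with
coefficients bounded by $C$. Moreover, with a dot denoting differentiation with
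respect to $T_{\theta_0}$,
\begin{equation}\label{grad}
\nabla\beta(\theta_0)=H_a\,\E\big[\{(S-\nu)\varphi'(\mu)\dot\mu
+\dot\lambda(W-\mu)\}X_2^\top\,\big|\,D=1\big].
\end{equation}}

Taking $\alpha=1/3$ in Theorem 1 gives the corrected form of the theorem of
Song (2013). Under C1--C3 and G($1$), the plug-in estimator is oracle
equivalent after every cube-root first step exactly when (\ref{stat}) holds.
Theorem 1 also shows that it needs $\alpha>1/4$ whenever $\beta(\cdot)$ has a
nonzero second derivative at $\theta_0$.

\subsection{Inference after a Slow First Step}

Fix an integer $s\ge2$ and a number $\alpha>0$. Let $r_n=n^{-\alpha}\log n$ and
$B_n=B(\hat\theta;r_n)$. Evaluate $\hat\beta(\cdot)$ on the equally spaced
product grid in $B_n$ with $s$ points on each side. Let $\hat Q$ be the
polynomial of degree less than $s$ in each coordinate that interpolates these
values. Define
\[
\check\theta\in\operatorname*{arg\,min}_{\theta\in B_n}\|\nabla\hat Q(\theta)\|,
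\qquad \check\beta=\hat\beta(\check\theta),
\]
using any measurable choice of minimizer.

For a scalar target, let $\hat\sigma/\sqrt n$ be a standard error and $z>0$ a
normal critical value. With $\tau_n=n^{-1/2}/\log n$, define
\begin{align*}
\hat\Theta_n&=\{\theta\in B_n:r_n\|\nabla\hat Q(\theta)\|\le\tau_n\},\\
CS_n&=\bigcup_{\theta\in\hat\Theta_n}
\big[\hat Q(\theta)-z\hat\sigma/\sqrt n,\ \hat Q(\theta)+z\hat\sigma/\sqrt n\big].
\end{align*}
Taking a union over a confidence set for a nuisance parameter is a familiar
device (Berger and Boos (1994)). The point here is that the union is small even
when $\hat\Theta_n$ is large.

\head{Theorem 3} {\itshape Suppose that Assumptions C1--C3 and (\ref{stat})
hold on $\cP$, and that $\hat\theta=\theta_0+O_\cP(n^{-\alpha})$. Suppose also
that (\ref{taylor}) holds with $Q$ as described there, as it does with $s=2k$
under Assumption G($k$).

\noindent\textup{(i)} For each $P\in\cP$,
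\[
\check\beta-\tilde\beta=O_P(r_n^s)+o_P(n^{-1/2}).
\]
In particular, if $\alpha>1/(2s)$ and
$\sqrt n(\tilde\beta-\beta_0)\overset{d}{\to}N(0,V)$, then
$\sqrt n(\check\beta-\beta_0)\overset{d}{\to}N(0,V)$.

\noindent\textup{(ii)} Uniformly over the class,
\[
\check\beta-\tilde\beta=O_\cP(r_n^{\min\{s,3\}})+o_\cP(n^{-1/2}).
\]

\noindent\textup{(iii)} Let $\beta_0$ be scalar and $\alpha>1/(2s)$. Suppose
that $\hat\sigma+1/\hat\sigma=O_\cP(1)$ and that
$\sqrt n(\tilde\beta-\beta_0)/\hat\sigma\overset{d}{\to}N(0,1)$ uniformly over
$\cP$. Then
\[
\liminf_{n\to\infty}\inf_{P\in\cP}P\{\beta_0\in CS_n\}\ge2\Phi(z)-1 .
\]
In every sample, $CS_n$ is covered by $N_0$ intervals of length
$2z\hat\sigma/\sqrt n+\tau_n$, where $N_0$ depends only on $d$ and $s$. For
each $P\in\cP$, the Hausdorff distance between $CS_n$ and the infeasible
interval $[\tilde\beta\pm z\hat\sigma/\sqrt n]$ is $o_P(n^{-1/2})$.}

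\head{Remarks 1} The first step enters only through its rate, for which a lower
bound $\alpha$ suffices. It may use the same sample and need not have a limit
distribution.

\head{2} The point $\theta_0$ may be a saddle point or a degenerate critical
point of $\beta(\cdot)$. It need not be an isolated critical point.

\subsection{Examples Revisited}

\subsubsection{Examples 1 and 2}
By (\ref{grad}), stationarity holds if $S$ and $W$ are uncorrelated with $X_2$
given the true index and $D=1$. In Example 1 this concerns $Y$ and $Z$, and in
Example 2 it concerns $Z$ and $Y(1-Z)$. This sufficient condition is weaker
than a single-index restriction on the corresponding regressions. It is still a
restriction on the model, to be imposed in addition to the median restriction.

\subsubsection{Example 3}
The following lower bounds apply to all estimators, including those that use
the binary choice data directly.

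\head{Theorem 4} {\itshape Let $0<\alpha<1/2$ and $k\ge1$. In each part, there
are a constant $c>0$ and a class $\cP$ of models from Example 3 on which the
maximum score estimator satisfies $\hat\theta=\theta_0+O_\cP(n^{-\alpha})$, and
for which the following holds for every sequence of estimators $\bar\beta_n$.

\noindent\textup{(i)} Let $\alpha=1/3$. Every member of $\cP$ satisfies all the
hypotheses of Theorem 1 of Song (2013), and for some member,
\[
\limsup_{n\to\infty}P\{|\bar\beta_n-\beta_0|\ge cn^{-1/3}\}\ge1/4 .
\]

\noindent\textup{(ii)} The class satisfies C1, C2, G($k$) and (\ref{stat}), and
for some member,
\[
\limsup_{n\to\infty}
P\{|\bar\beta_n-\beta_0|\ge cn^{-2k\alpha}(\log n)^{-4}\}\ge1/4 .
\]
In addition, no estimator of $\theta_0$ has error $o_P(n^{-\alpha})$ at every
member.

\noindent\textup{(iii)} The class satisfies C1, C2, G($k$) and (\ref{stat}),
and
\[
\limsup_{n\to\infty}\sup_{P\in\cP}
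P\{|\bar\beta_n-\beta_0|\ge cn^{-3\alpha}\}\ge1/4 .
\]}

Part (i) shows that the theorem of Song (2013) cannot be repaired by changing
the estimator. Parts (ii) and (iii) match the first-step terms in Theorem 3(i)
and (ii), with $s=2k$, up to logarithmic factors. Root-$n$ consistency is in
general impossible for $\alpha<1/(4k)$, and uniform root-$n$ consistency is in
general impossible for $\alpha<1/6$. We make no claim about oracle equivalence
exactly at the two thresholds.

\section{Conclusion}

A slowly estimated single-index can be ignored by the plug-in estimator only if
the target is stationary in the index coefficients. Stationarity also carries
information that the plug-in estimator leaves unused. Under the regularity
conditions above, with $k$ derivatives in one covariate, using that information
lowers the critical first-step exponent to $1/(4k)$ at a fixed distribution and
to $\max\{1/(4k),1/6\}$ uniformly. Both exponents are optimal.

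\section{The Appendix}

Throughout, $C$ denotes constants that are common to $\cP$ and do not depend on
$n$ or on $\theta\in B(\theta_0;\varepsilon)$. In the first two subsections we
take $S$ and $\varphi$ to be scalar when treating $a(\cdot)$. The general case
follows by summing over entries.

\subsection{Proof of Theorem 1}

Let $\Pn$ be the empirical measure. Let $\mathcal A$ consist of $1$, $D$, $DS$
and the entries of $DW$. Define $\Omega(\delta)$ as the supremum of
\[
|(\Pn-P)[A(1\{X\in E\}-1\{X\in E'\})]|
\]
over the members $A$ of $\mathcal A$ and their absolute values, and over
half-spaces $E,E'$ with $P\{X\in E\triangle E'\}\le\delta$. Half-spaces may be
open, closed, empty or the whole space. Measurability is handled by the usual
approximation with rational half-spaces.

We use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). If
$\mathcal F$ is a pointwise measurable VC type class with envelope $F$ and
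$\sup_{\mathcal F}Pf^2\le\sigma^2\le PF^2$, then, with
$L=\log(e\|F\|_2/\sigma)$,
\[
\E\sup_{f\in\mathcal F}|(\Pn-P)f|\le
C\big\{\sigma\sqrt{L/n}+\|\max_{i\le n}F_i\|_2\,L/n\big\},
\]
where $C$ depends only on the VC characteristics. In our case we can take
$F=|A|+C$ and $\sigma^2=C^2\delta$, and $\|\max_iF_i\|_2\le Cn^{1/4}$. With
$\delta_n=n^{-1/2}\log n$, it follows that
\begin{equation}\label{max}
\E\Omega(\delta)\le C\sqrt{\delta\log(e/\delta)/n},\qquad\delta_n\le\delta\le1 .
\end{equation}
We work on the event $\{2\Omega(1)\le\delta_n\}$, whose probability tends to
one uniformly.

For $A\in\mathcal A$, let $m_\theta^A(u)=\E[A|U_\theta=u]$. By C1 and C2(i),
these functions have bounded supremum, total variation and $\gamma$-H\"older
constant. Define
\begin{align*}
M^A_\theta(u)&=\E[A1\{U_\theta\le u\}],&
\xi^A_\theta(u)&=(\Pn-P)[A1\{U_\theta\le u\}],\\
\Delta^A_\theta(u)&=\Pn[A1\{\hat U_\theta\le u\}]-M^A_\theta(u),&
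\zeta^A_\theta(u)&=\xi^A_\theta(u)-m^A_\theta(u)\xi^1_\theta(u).
\end{align*}
Let $\osc(g;I)$ be the oscillation of $g$ on $I\cap[0,1]$, and put
\[
\omega_\theta(u)=\sum_{A\in\mathcal A}\osc(m^A_\theta;[u-3h,u+3h]),\qquad
\Lambda_\theta(u)=\Omega(4h)+\Omega(1)\omega_\theta(u).
\]
Then $\omega_\theta\le Ch^\gamma$ and $\int_0^1\omega_\theta\le Ch$. The first
lemma is a uniform version of the classical expansion of sums of induced order
statistics (cf.\ Bhattacharya (1974)).

\head{Lemma A1} {\itshape Suppose that C1 and C2(i) hold and that
$h\ge\delta_n$. On the event above, for all $A$, $\theta$ and $u\in[0,1]$,
\begin{gather}
|\Delta^A_\theta(u)-\zeta^A_\theta(u)|\le
C\Omega(\delta_n)+\Omega(1)\osc(m^A_\theta;[u-\delta_n,u+\delta_n]),\label{rank}\\
\osc(\Delta^A_\theta;[u-2h,u+2h])\le C\Lambda_\theta(u).\label{osc}
\end{gather}}

\head{Proof} Drop the subscript $\theta$, and put $u'=u-\xi^1(u)$. The
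difference $\hat U_i-U_i$ is the value of $\Pn-P$ on a half-space of
probability $U_i$ that is nested with $\{U\le u\}$. Both $|\hat U_i-U_i|$ and
$|u'-u|$ are at most $\delta_n/2$. If $|U_i-u|>\delta_n$, then
$1\{\hat U_i\le u\}=1\{U_i\le u'\}$. If $|U_i-u|\le\delta_n$, then
\[
|(\hat U_i-u)-(U_i-u')|=|\hat U_i-U_i-\xi^1(u)|\le\Omega(\delta_n).
\]
So the two indicators can differ only if $|U_i-u'|\le\Omega(\delta_n)$. This
strip has probability at most $2\Omega(\delta_n)\le\delta_n$. The empirical
mean of $|A|$ times its indicator is therefore at most $C\Omega(\delta_n)$.
Since $|\xi^A(u')-\xi^A(u)|\le\Omega(\delta_n)$, we obtain
\[
|\Delta^A(u)-\zeta^A(u)|\le C\Omega(\delta_n)+|M^A(u')-M^A(u)-m^A(u)(u'-u)| .
\]
If $u'\in[0,1]$, the last term is bounded by the oscillation term in
(\ref{rank}). Otherwise $u$ is within $\delta_n$ of an endpoint, so that
$|u'-u|\le\Omega(\delta_n)$ and the last term is at most $C\Omega(\delta_n)$.
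This proves (\ref{rank}). The bound (\ref{osc}) holds for $\zeta^A$ by its
definition, and hence for $\Delta^A$ by (\ref{rank}). $\blacksquare$

\medskip
Let $V=(D,DW^\top)^\top$ and $\Psi(x,y)=\varphi(y/x)$. Put
$m_\theta=m^V_\theta$ and $\sigma_\theta=m^{DS}_\theta$, so that
$P_1a(\theta)=\int_0^1\sigma_\theta\Psi(m_\theta)$. For $h\le1/2$, the function
$N_h(u)=\int_0^1K_h(u-y)dy$ takes values in $[1/2,1]$ on $[0,1]$ and has
variation at most one there. Define
\[
\bar m_\theta(u)=\frac1{N_h(u)}\int_0^1K_h(u-y)m_\theta(y)dy,\qquad
a_h(\theta)=\frac1{P_1}\int_0^1\sigma_\theta\Psi(\bar m_\theta).
\]

\head{Lemma A2} {\itshape Suppose that C1, C2 and C3(i) hold, and that
$h\asymp n^{-\eta}$ for some $\eta\in(0,1/2)$. Then
$\sup_\theta|a_h(\theta)-a(\theta)|\le Ch^{1+\gamma}$ for large $n$. For every
$c_n\to0$, with $\epsilon_n=c_n+h$,
\[
\sup_{\theta\in B(\theta_0;c_n)}|\hat a(\theta)-a_h(\theta)-\Pn\psi|
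=O_\cP\Big(n^{-1/2}\epsilon_n^{\gamma^2/16}+\frac{\log n}{nh}\Big).
\]}

\head{Proof} We drop $\theta$ where possible. The map $\Psi$ has two bounded
derivatives within a fixed distance of the range of $m$. Put
$w=\sigma\nabla\Psi(m)$.

\emph{Step 1: the bias.} Since $\|\bar m-m\|\le C\omega$ and
$\int\omega^2\le Ch^{1+\gamma}$,
\[
P_1(a_h-a)=\int_0^1w^\top(\bar m-m)+O(h^{1+\gamma}).
\]
By the symmetry of $K$, the integral equals
\[
-\frac12\int_0^1\!\!\int_0^1K_h(u-y)
\Big\{\frac{w(y)}{N_h(y)}-\frac{w(u)}{N_h(u)}\Big\}^\top\{m(y)-m(u)\}\,dy\,du .
\]
The last factor is $O(h^\gamma)$ where the kernel is nonzero. The absolute
value of the remaining factors integrates to $O(h)$, because $w/N_h$ has
bounded variation. This proves the first claim.

\emph{Step 2: linearization.} Let
$e(u)=N_h(u)^{-1}\int K_h(u-y)\,d\Delta^V(y)$. Then
$\varphi(\hat\mu_\theta)=\Psi(\bar m+e)$. The function $\Delta^V$ is constant
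on $(-\infty,0]$ and on $[1,\infty)$. Integration by parts shows that $N_he$
and its almost everywhere derivative at $y$ are
\[
\frac1h\int\{\Delta^V(y-ht)-\Delta^V(y)\}K'(t)dt,\qquad
\frac1{h^2}\int\{\Delta^V(y-ht)-\Delta^V(y)\}dK'(t).
\]
By (\ref{osc}) and $|N_h'|\le C/h$,
\begin{equation}\label{e}
\|e(y)\|+h\|e'(y)\|\le C\Lambda(u)/h\qquad\text{for }|y-u|\le h .
\end{equation}
In particular, $\sup_{\theta,y}\|e(y)\|\le C\Omega(1)/h=o_\cP(1)$, so Taylor
expansions of $\Psi$ are valid with probability tending to one. With
$q=\Psi(\bar m+e)-\Psi(\bar m)$, we have the identity
\[
(\Pn D)\hat a-P_1a_h=\int\Psi(\bar m)\,d\Delta^{DS}+\int_0^1\sigma q
+\int q\,d\Delta^{DS}.
\]
Since $h\|\bar m'\|\le C$, the bound (\ref{e}) also holds for $|q|+h|q'|$.
Partition $(0,1]$ into intervals $I=(l,r]$ with lengths in $[h/2,h]$. For each
$u\in I$, integration by parts against $\Delta^{DS}-\Delta^{DS}(l)$ gives
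\[
\Big|\int_Iq\,d\Delta^{DS}\Big|\le
\Big(\sup_I|q|+\int_I|q'|\Big)\osc(\Delta^{DS};[l,r])\le C\Lambda(u)^2/h .
\]
Averaging over $u\in I$ and summing over $I$ bounds $|\int q\,d\Delta^{DS}|$ by
$Ch^{-2}\int\Lambda^2$. By (\ref{e}), the same quantity bounds $\int\|e\|^2$.
By (\ref{max}), uniformly in $\theta$,
\[
h^{-2}\int_0^1\Lambda^2\le Ch^{-2}\{\Omega(4h)^2+h\Omega(1)^2\}
=O_\cP\big(\log n/(nh)\big).
\]
Expanding $q$ to first order in $\int\sigma q$, we conclude that
\begin{equation}\label{lin}
(\Pn D)\hat a-P_1a_h=\int\Psi(\bar m)\,d\Delta^{DS}+\int\bar w^\top d\Delta^V
+O_\cP\big(\log n/(nh)\big),
\end{equation}
where
$\bar w(y)=\int_0^1K_h(u-y)\sigma(u)\nabla\Psi(\bar m(u))N_h(u)^{-1}du$.

\emph{Step 3: replacing $\theta$ by $\theta_0$.} Let
$\theta\in B(\theta_0;c_n)$. By C1, $|U_\theta-U_{\theta_0}|\le Cc_n$. Hence
the events $\{U_\theta\le u\}$ and $\{U_{\theta_0}\le u\}$ differ with
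probability at most $Cc_n$, and $\|M^A_\theta-M^A_{\theta_0}\|_\infty\le Cc_n$.
Taking difference quotients over intervals of length $\sqrt{c_n}$ and using the
H\"older condition gives
\begin{equation}\label{cont}
\|m^A_\theta-m^A_{\theta_0}\|_\infty\le Cc_n^{\gamma/2}.
\end{equation}
Write $\zeta=\zeta^A_{\theta_0}$. By (\ref{max}), (\ref{rank}) and
(\ref{cont}),
\[
\|\Delta^A_\theta-\zeta\|_\infty\le
C\Omega(C\epsilon_n)+C\Omega(1)\epsilon_n^{\gamma/2}
=O_\cP(n^{-1/2}\epsilon_n^{\gamma/4}).
\]
Let $g$ be $\Psi(\bar m_\theta)$ or an entry of $\bar w_\theta$, and let $g_0$
be $\Psi(m_{\theta_0})$ or the corresponding entry of $w_{\theta_0}$. Both
functions are continuous, with supremum and variation at most $C$, and
$\int_0^1|g-g_0|\le C\epsilon_n^{\gamma/2}$. Let $\zeta_J$ interpolate $\zeta$
linearly between the points $j/J$, where
$J=\lceil\epsilon_n^{-\gamma/4}\rceil$. Then
\[
\|\zeta-\zeta_J\|_\infty\le C\{\Omega(1/J)+J^{-\gamma}\Omega(1)\}
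=O_\cP(n^{-1/2}J^{-\gamma/4}).
\]
Now write $\int g\,d\Delta^A_\theta-\int g_0\,d\zeta$ as
\[
\int g\,d(\Delta^A_\theta-\zeta)+\int(g-g_0)\,d(\zeta-\zeta_J)
+\int(g-g_0)\,d\zeta_J .
\]
Integrating the first two terms by parts, we bound this by
\[
C\|\Delta^A_\theta-\zeta\|_\infty+C\|\zeta-\zeta_J\|_\infty
+CJ\|\zeta\|_\infty\epsilon_n^{\gamma/2}
=O_\cP(n^{-1/2}\epsilon_n^{\gamma^2/16}),
\]
uniformly over $B(\theta_0;c_n)$.

\emph{Step 4: the leading term.} All functions are now evaluated at $\theta_0$.
Since $\xi^1(0)=\xi^1(1)=0$ almost surely,
\[
\int g_0\,d\zeta^A=(\Pn-P)[Ag_0(U_{\theta_0})]+\int\xi^1m^A\,dg_0 .
\]
Summed over the terms of (\ref{lin}), the last integrals give
$\int\xi^1\{\sigma\,d\Psi(m)+m^\top dw\}$. This is zero. Indeed, $\Psi$ is
homogeneous of degree zero, so $m^\top w=0$. The product and chain rules for
continuous functions of bounded variation then give
$m^\top dw=-w^\top dm=-\sigma\,d\Psi(m)$. Since $w^\top V=D\lambda(W-\mu)$, the
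leading term of (\ref{lin}) is
\[
(\Pn-P)[DS\varphi(\mu)+D\lambda(W-\mu)].
\]
Subtract $a_h(\theta)(\Pn D-P_1)$ and divide by $\Pn D$. The second claim
follows because $\Pn D=P_1+O_\cP(n^{-1/2})$, $P_1\ge\varepsilon$, $P\psi=0$,
and $a_h(\theta)-a(\theta_0)=O(\epsilon_n^{\gamma/2})$. $\blacksquare$

\head{Proof of Theorem 1} Under C3(ii), both $h^{1+\gamma}$ and $\log n/(nh)$
are smaller than $n^{-1/2}$ by a power of $n$. By (\ref{cont}),
$a(\theta)-a(\theta_0)=O(c_n^{\gamma/2})$ on $B(\theta_0;c_n)$. Lemma A2 and a
Taylor expansion of $H$ therefore give, for some $\kappa>0$ and uniformly on
this cube,
\[
\hat\beta(\theta)-\beta(\theta)=H_a\Pn\psi+H_b(\hat b-b_0)
+O_\cP\big(n^{-1/2}(c_n+n^{-1})^\kappa\big).
\]
Both displays of the theorem follow. The sufficiency part follows from
(\ref{exp}) with $c_n=n^{-\alpha}\log n$.

For necessity, suppose that $\theta_j\to\theta_0$, $\theta_j\ne\theta_0$, and
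$\|\beta(\theta_j)-\beta_0\|\ge c\|\theta_j-\theta_0\|^{1/(2\alpha)}$ with
$c>0$. Pass to a subsequence along which
$n_j=\lceil\|\theta_j-\theta_0\|^{-1/\alpha}\rceil$ is strictly increasing. Set
$\hat\theta=\theta_j$ when $n=n_j$, and $\hat\theta=\theta_0$ for other $n$.
Then $\hat\theta=\theta_0+O(n^{-\alpha})$, while (\ref{exp}) gives
$\sqrt{n_j}\|\hat\beta(\hat\theta)-\tilde\beta\|\ge c+o_P(1)$. $\blacksquare$

\subsection{Proof of Theorem 2}

Let $g=(g_{DS},g_D,g_{DW})$ and
\[
R(v,\theta)=\E[g(v-X_2^\top\theta,X_2)].
\]
The entry $R_A(v,\theta)$ is the density of $T_\theta$ at $v$ times
$\E[A|T_\theta=v]$. Hence
\[
P_1a(\theta)=\int\Gamma(R(v,\theta))\,dv,\qquad
\Gamma(R)=R_{DS}\,\varphi(R_{DW}/R_D).
\]
The variable $X_2^\top\theta$ is bounded and $\log\ell$ is Lipschitz, so
$\|R\|\le C\ell(v)$ and $R_D\ge\ell(v)/C$. Since $\Gamma$ is homogeneous of
degree one, its partial derivatives of order $l\le2k$ satisfy
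\begin{equation}\label{hom}
|(\partial^l\Gamma)(R(v,\theta))|\le C\ell(v)^{1-l}.
\end{equation}

Convolve $g$ in $x_1$ with a smooth density supported in $[-\delta,\delta]$.
This changes $g$ by at most $C\delta\ell$, and so changes $\int\Gamma(R)$ by at
most $C\delta$. For small $\delta$, both (\ref{hom}) and the bounds on the
first $k$ derivatives of $g$ persist, with constants free of $\delta$. Each
higher derivative is bounded by $\ell$ times a constant that may depend on
$\delta$. This justifies the differentiations and integrations by parts below.
There are no boundary terms, because $\ell$ is integrable and log-Lipschitz and
therefore vanishes at infinity.

We bound the derivatives of $\int\Gamma(R)$ up to order $2k$ for the smoothed
$g$. For a multi-index $\mathbf j$ with $|\mathbf j|\le2k$,
\[
\partial_\theta^{\mathbf j}R=\partial_v^{|\mathbf j|}R^{\mathbf j},\qquad
R^{\mathbf j}(v,\theta)=\E[(-X_2)^{\mathbf j}g(v-X_2^\top\theta,X_2)],
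\]
and $\|\partial_v^iR^{\mathbf j}\|\le C\ell(v)$ for $i\le k$. By the chain
rule, a $\theta$-derivative of order $m\in\{1,\dots,2k\}$ is a finite sum of
terms
\begin{equation}\label{term}
\int(\partial^l\Gamma)(R)\prod_{i=1}^l\partial_v^{j_i}R_{(i)}\,dv,
\qquad j_i\ge1,\quad\sum_{i=1}^lj_i=m,
\end{equation}
where each $R_{(i)}$ is an entry of some $R^{\mathbf j}$. If all $j_i\le k$,
then (\ref{hom}) bounds the integrand by $C\ell$.

Otherwise exactly one order, say $j_1$, exceeds $k$. Integrate by parts $j_1-k$
times, which leaves $k$ derivatives on $R_{(1)}$. The result is a sum of terms
of the form (\ref{term}) in which the other factors have total order
$m-k\le k$. These integrands are again bounded by $C\ell$.

All derivatives up to order $2k$ are thus bounded by a constant free of
$\delta$. Let $\delta\to0$ and apply the Arzel\`a--Ascoli theorem. It follows
that $a(\cdot)$ has bounded Lipschitz derivatives up to order $2k-1$. By
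G($k$)(ii), so does $\beta(\cdot)$ on a cube of fixed radius. Taylor's theorem
gives (\ref{taylor}).

For the first derivative no smoothing is needed. Differentiating once and
integrating by parts gives
\[
P_1\nabla a(\theta_0)=
\E\Big[\sum_A A\,\frac{d}{dv}\frac{\partial\Gamma}{\partial R_A}
(R(v,\theta_0))\Big|_{v=T_{\theta_0}}X_2^\top\Big].
\]
The derivatives of $\Gamma$ with respect to $R_{DS}$, $R_D$ and $R_{DW}$ are
$\varphi(\mu)$, $-\lambda\mu$ and $\lambda$. Substituting them yields
(\ref{grad}). $\blacksquare$

\subsection{Proof of Theorem 3}

We use two known facts about a real polynomial $Q$ on $\R^d$.

\smallskip\noindent\textbf{F1} (Bochnak and {\L}ojasiewicz (1971)). Each point
$\theta_0$ has a neighborhood, which may depend on $Q$, on which (\ref{BL})
holds.

\smallskip\noindent\textbf{F2} (Yomdin (1983); see also Yomdin and Comte (2004,
Chapter 1)). If $B$ is a ball of radius $r$ and $\rho>0$, the set
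$\{Q(\theta):\theta\in B,\ \|\nabla Q(\theta)\|\le\rho\}$ can be covered by $N$
intervals of length $\rho r$. The number $N$ depends only on $d$ and the degree
of $Q$.

\smallskip
Let $Q$ now be the polynomial in (\ref{taylor}), so that $Q(\theta_0)=\beta_0$
and $\nabla Q(\theta_0)=0$. Put
\[
e_n=\sup_{\theta\in B(\theta_0;2r_n)}
\|\hat\beta(\theta)-Q(\theta)-\tilde\beta+\beta_0\| .
\]
By (\ref{exp}) and (\ref{taylor}), $e_n=O_\cP(r_n^s+n^{-1/2-\kappa'})$ for some
$\kappa'>0$. We work on the event $\{\theta_0\in B_n\}$, whose probability
tends to one uniformly. On this event, $B_n\subset B(\theta_0;2r_n)$.

Interpolation reproduces the polynomial $Q+\tilde\beta-\beta_0$. After $B_n$ is
rescaled to $[-1,1]^d$, interpolation is a fixed linear map between finite
dimensional spaces. Therefore
\begin{equation}\label{int}
\sup_{B_n}\big\{\|\hat Q-Q-\tilde\beta+\beta_0\|
+r_n\|\nabla\hat Q-\nabla Q\|\big\}\le Ce_n .
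\end{equation}
In particular,
$r_n\|\nabla\hat Q(\check\theta)\|\le r_n\|\nabla\hat Q(\theta_0)\|\le Ce_n$.
Using (\ref{int}) again, and the definition of $e_n$, we get
\begin{equation}\label{key}
r_n\|\nabla Q(\check\theta)\|\le Ce_n,\qquad
\|\check\beta-\tilde\beta\|\le e_n+\|Q(\check\theta)-Q(\theta_0)\| .
\end{equation}

(i) For fixed $P$, the polynomial $Q$ is fixed. For large $n$, F1 applies to
each of its coordinates on $B(\theta_0;2r_n)$. Then (\ref{key}) gives
$\|\check\beta-\tilde\beta\|\le Ce_n$.

(ii) The coefficients of $Q$ are bounded over $\cP$. The trapezoid rule on the
segment from $\theta_0$ to $\check\theta$ gives, uniformly,
\[
Q(\check\theta)-Q(\theta_0)
=\tfrac12\{\nabla Q(\check\theta)+\nabla Q(\theta_0)\}(\check\theta-\theta_0)
+O(r_n^3).
\]
By (\ref{key}), $\|\check\beta-\tilde\beta\|\le C(e_n+r_n^3)$.

(iii) Since $\alpha>1/(2s)$, we have $e_n=o_\cP(\tau_n)$. By (\ref{int}), with
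probability tending to one uniformly, $\theta_0\in\hat\Theta_n$ and
$|\hat Q(\theta_0)-\tilde\beta|\le\tau_n$. In that case $CS_n$ contains
$\beta_0$ whenever $|\tilde\beta-\beta_0|\le z\hat\sigma/\sqrt n-\tau_n$. This
proves the coverage statement.

For the covering statement, apply F2 to $\hat Q$, whose degree is at most
$d(s-1)$. Use $\rho=\tau_n/r_n$ and the ball of radius $\sqrt d\,r_n$ around
$\hat\theta$. Then $\hat Q(\hat\Theta_n)$ is covered by $N_0$ intervals of
length $\tau_n$, and we enlarge each of them by $z\hat\sigma/\sqrt n$ on both
sides.

Finally, fix $P$. With probability tending to one, $\hat\Theta_n$ is nonempty
and $r_n\|\nabla Q\|\le2\tau_n$ on it. By F1 and (\ref{int}),
$\sup_{\hat\Theta_n}|\hat Q-\tilde\beta|\le C\tau_n$. This bounds the Hausdorff
distance. $\blacksquare$

\subsection{Proof of Theorem 4}

That a median restriction precludes root-$n$ estimation of $\theta_0$ is due to
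Chamberlain (1986). Mukherjee, Banerjee and Ritov (2019) give minimax bounds
under margin conditions. We need a bound that holds at a fixed distribution,
and we obtain it by placing $\theta_0$ in a Cantor set. The use of such sets to
produce many critical values goes back to Whitney (1935). Let
\[
\mathcal T=\Big\{t=\tfrac12\sum_{j\ge0}t_j8^{-j}:t_j\in\{0,1\}\Big\},\qquad
I_j(t)=\tfrac12\sum_{i<j}t_i8^{-i}+[0,8^{-j}].
\]
The intervals $I_j(t)$ decrease from $[0,1]$ to $\{t\}$. If $x_2=-1$ and
$x_1\in[0,1]\setminus\{t\}$, let $J_t(x)$ be the largest $j$ with
$x_1\in I_j(t)$. Otherwise let $J_t(x)=0$. Put $\varrho=(1/\alpha-1)/2>0$.

Fix the law of $(X,S,W)$ in Example 3. Define $P_t$ by $\theta_0=t$ and
\[
P_t\{Z=1|X=x\}=\pi_t(x)
=\tfrac12+\tfrac14\operatorname{sgn}(x_1+x_2t)\,8^{-\varrho J_t(x)}.
\]
This is a binary choice model with a median restriction. As in Khan (2013), we
may take $\epsilon$ given $X$ to be centered normal, with standard deviation
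$T_t/\Phi^{-1}(\pi_t(X))$.

\head{Lemma A3} {\itshape \textup{(i)} A maximizer $\hat\theta$ of
$\Pn[(2Z-1)1\{T_\theta\ge0\}]$ over $[0,1]$ satisfies
$\hat\theta-t=O_{P_t}(n^{-\alpha})$, uniformly over $t\in\mathcal T$.

\noindent\textup{(ii)} Let $n_j=\lceil8^{j/\alpha}\rceil$, let $\chi$ be a
continuous function on $\mathcal T$, and let $\bar\chi_n$ be any estimators. If
$t,t'$ differ only in digit $j$ and $|\chi(t)-\chi(t')|\ge2d_j$, then
\[
P_t\{|\bar\chi_{n_j}-\chi(t)|\ge d_j\}
+P_{t'}\{|\bar\chi_{n_j}-\chi(t')|\ge d_j\}\ge1/2 .
\]
If this separation holds for all such pairs and all $j$, then some
$t\in\mathcal T$ satisfies
$\limsup_jP_t\{|\bar\chi_{n_j}-\chi(t)|\ge d_j\}\ge1/4$.}

\head{Proof} (i) For $x_2=-1$ and $x_1\in[0,1]$, we have
$8^{-J_t(x)}\ge|x_1-t|$. So the population criterion at $\theta\in[0,1]$ falls
short of its value at $t$ by at least $c|\theta-t|^{1+\varrho}$. In particular,
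$t$ is identified. For $|\theta-t|\le\delta$, the differences of the criterion
functions form a VC class with envelope $1\{|X_1-t|\le\delta\}$. The expected
supremum of the normalized empirical process over this class is at most
$C\sqrt\delta$. These two bounds hold on all of $[0,1]$, with constants free of
$t$. The peeling argument of van der Vaart (1998, Theorem 5.52) therefore gives
the rate $n^{-1/(1+2\varrho)}=n^{-\alpha}$ uniformly.

(ii) The functions $\pi_t$ and $\pi_{t'}$ take values in $[1/4,3/4]$. They
agree outside $\{x_2=-1,x_1\in I_j(t)\}$, a set of probability $8^{-j}/60$. On
this set they differ by at most $8^{-\varrho j}/2$. The Kullback--Leibler
divergence for one observation is thus at most
\[
\frac{8^{-j}}{60}\cdot\frac{8^{-2\varrho j}/4}{3/16}=\frac{8^{-j/\alpha}}{45}.
\]
By Pinsker's inequality, the laws of $n_j$ observations are within $1/2$ in
total variation. The events $\{|\bar\chi_{n_j}-\chi(t)|<d_j\}$ and
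$\{|\bar\chi_{n_j}-\chi(t')|<d_j\}$ are disjoint, so the first claim follows.

Now draw the digits of $t$ independently and uniformly. Flipping digit $j$
preserves this law, so the average of
$P_t\{|\bar\chi_{n_j}-\chi(t)|\ge d_j\}$ is at least $1/4$ for each $j$. By the
reverse Fatou lemma, the average of the upper limit is at least $1/4$ as well.
$\blacksquare$

\head{Proof of Theorem 4} Let $\phi_1$ be a smooth function that equals one on
$[-4,4]$ and is supported in $[-5,5]$. Let $\phi_0$ be a smooth function
supported in $[-1,1]$, with integral one and vanishing moments of orders $1$,
$2$ and $3$. If $f_S=\phi_1q$ for a polynomial $q$ of degree at most three, and
$f_W=\phi_0$, then (\ref{conv}) gives $\beta=q$ on $[-2,2]$.

For $|\theta|\le2$, the variable $U_\theta$ is an affine function of the index
on $[-8,8]$, and both regressions vanish outside $[-7,7]$. Hence C1 and C2 hold
with $\gamma=1$ in all the designs below.

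\emph{Part (i).} Take $X_1$ uniform on $[-15,15]$, $q(x)=x$, and
$\cP=\{P_t:t\in\mathcal T\}$. Use the quartic kernel and $h=n^{-1/5}$. We check
the hypotheses of Song (2013), using his labels. The index is supported on a
bounded interval, on which its density lies between $1/60$ and $1/30$. Given
$X_2$, its support is a bounded interval containing zero. Together with $D=1$,
this gives his C1. Lemma A3(i) gives his C2, and the kernel and bandwidth
satisfy his C3. The variables $S$ and $W$ are bounded smooth functions of $X_1$
given $X_2$, the function $\mu_\theta$ has uniformly bounded derivatives of
every order, and $\varphi$ and $H$ are linear. This gives his G1 and G2. All of
these facts persist when the coefficient of $X_1$ varies near one.

It remains to check that $\tilde\beta$ is asymptotically normal. For small $h$,
the function $\nu_\theta$ is affine and $N_h=1$ on the $h$-neighborhood of the
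support of $\mu_\theta$. By the symmetry of $K$, it follows that $a_h=a$. Lemma
A2 then gives
$\sqrt n(\tilde\beta-\beta_0)\overset{d}{\to}N(0,\E\psi^2)$. Here
$\psi=30f_S(T_t+t)f_W(T_t)-t$ is not constant, so the variance is positive.

Since $\beta_0=t$, Lemma A3(ii) applies with
$d_j=8^{-j}/4\ge n_j^{-\alpha}/4$.

\emph{Part (ii).} Let $X_1$ have a smooth positive density $\ell$ that equals
$1/30$ on $[-10,10]$ and is proportional to $e^{-|x|}$ for large $|x|$. Then
G($k$) holds whenever $f_S$ and $f_W$ have bounded $C^k$ norms.

Choose smooth functions $w_1,w_2$ with $w_i(x+1/2)=-w_i(x)$ as follows. The
function $w_1$ equals one on $[-1/5,1/5]$. The restriction of $w_2$ to
$[-1/4,1/4]$ is supported in $[-1/20,1/20]$ and has integral $1/2$. Then
\[
\Pi(x)=\int_0^1w_1(v+x)w_2(v)\,dv
\]
equals one for $|x|\le3/20$ and satisfies $\Pi(x+1/2)=-\Pi(x)$. Let $\phi_2$ be
smooth and supported in $[-1,1]$, with integer translates that sum to one. With
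$A_j=(j+1)^{-2}8^{-kj}$, put
\[
f_S(x)=\phi_1(x)\sum_{j\ge0}A_jw_1(8^jx),\qquad
f_W(x)=\phi_2(x)\sum_{j\ge0}A_jw_2(8^jx).
\]
Both functions are $C^k$. The factor $\phi_2$ turns (\ref{conv}) into an
integral over one period. The Fourier frequencies of $w_i(8^j\cdot)$ are odd
multiples of $8^j$, so terms with different $j$ are orthogonal. Hence
\[
\beta(\theta)=\sum_{j\ge0}A_j^2\,\Pi(8^j\theta),\qquad|\theta|\le2,
\]
and this series can be differentiated termwise.

For $t\in\mathcal T$, the number $8^jt$ lies in $t_j/2+[0,1/14]$ modulo one.
Near such a point, $\Pi$ is constant and equal to $(-1)^{t_j}$. Therefore
\[
\beta'(t)=0,\qquad\beta(t)=\sum_{j\ge0}(-1)^{t_j}A_j^2 .
\]
So (\ref{stat}) holds on $\cP=\{P_t:t\in\mathcal T\}$, and flipping digit $j$
changes $\beta_0$ by $2A_j^2$. Apply Lemma A3(ii) with $\chi=\beta$ and
$d_j=A_j^2$, noting that $A_j^2\ge cn_j^{-2k\alpha}(\log n_j)^{-4}$ for
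$j\ge1$. The claim about $\theta_0$ follows from the same lemma with
$\chi(t)=t$.

\emph{Part (iii).} Keep the density of part (ii). For each $j$, let $t=0$ and
$t'=8^{-j}/2$, which differ only in digit $j$. Take $f_W=\phi_0$ and
$f_S=\phi_1q_j$, where $q_j(x)=x^2(3t'-2x)$. Then $\beta=q_j$ is stationary at
both $t$ and $t'$, and $\beta(t')-\beta(t)=8^{-3j}/8$. Let $\cP$ collect these
pairs of models over all $j$. The $C^k$ norms of $f_S$ are bounded in $j$, so
the assumptions hold with common constants. The first claim of Lemma A3(ii),
with $d_j=8^{-3j}/16\ge n_j^{-3\alpha}/16$, completes the proof.
$\blacksquare$

\end{document}
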